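# Wavelet-Based Approximations of Touching Bound Constraints: Sharp Sobolev Ranges for Mosco Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pointwise constraint $\xi_0\le v\le\xi_1$ can be discretized by bounding the single-scale coefficients of $v$ by those of $\xi_0$ and $\xi_1$. Dahlke and Surowiec proved Mosco convergence of the resulting sets on an interval, in $L^2$ for the Haar system and in $H^s$, $1/2<s<3/2$, for hat functions and constant bounds. We treat bounded Lipschitz domains in $\mathbb R^n$, any compactly supported stable refinable generator in $H^s$, and arbitrary bounds $\xi_0\le\xi_1$ in $H^s$, which may touch. Each coefficient is required to lie between its two bounds, taken in either order. We prove Mosco convergence in $H^s$ for all $s\ge0$ if $n=1$ or if the bounds are uniformly separated, for $s\le3$ on $C^1$ domains, and for $s\le2$ on all Lipschitz domains. In these ranges the original sets converge exactly when they are eventually nonempty. For $n\ge2$, examples with B-splines and polynomial bounds show that the order $3$ cannot be increased on any domain, and that the order $2$ cannot be increased on the cube.

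Keywords: Wavelets, Bound Constraints, Mosco Convergence, Double Obstacle Problem, Higher-Order Sobolev Spaces

AMS MSC: 65T60, 65K15, 49J45, 49J40, 46E35

## 1 Introduction

Wavelet bases characterize Sobolev spaces of any real order, which makes them convenient for fractional and higher-order variational problems. Pointwise inequalities, however, are hard to read off from wavelet coefficients. Dahlke and Surowiec [10] therefore proposed to impose them in the single-scale basis. Consider the set

$$C:=\{v\in H^s(\Omega)\mid \xi_0\le v\le \xi_1\ \text{a.e. in }\Omega\}.\tag{1.1}$$

Given a generator $\varphi$ with dual $\widetilde\varphi$, they replace $C$ by

$$C_j^\circ:=\Big\{\sum_{k\in\Lambda_j}c_k\varphi_{j,k}\ \Big|\ \langle\xi_0,\widetilde\varphi_{j,k}\rangle\le c_k\le\langle\xi_1,\widetilde\varphi_{j,k}\rangle,\ k\in\Lambda_j\Big\}.\tag{1.2}$$

For $n=1$ they prove that $C_j^\circ\to C$ in the sense of Mosco in two situations. The first is the Haar system in $L^2$ [10, Theorem 6]. The second is hat functions in $H^s$, $1/2<s<3/2$, with constant bounds [10, Theorem 15]. For variable bounds in the second situation, they obtain only the feasibility of weak limits [10, Remark 12].

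Variable bounds cause two difficulties. First, a nonnegative function may have negative coefficients, as is well known for splines and Bernstein polynomials [4, 16]. The two numbers in (1.2) can then occur in the wrong order, and $C_j^\circ$ is empty. We remove this defect by asking only that $c_k$ lie *between* them. The resulting set $C_j$ is never empty, and it equals $C_j^\circ$ whenever $C_j^\circ$ is nonempty.

The second difficulty is to approximate a given $v\in C$ by elements of $C_j$. The usual tools are truncation and a gap between the bounds. Truncation is unavailable for $s\ge3/2$, since $v\mapsto|v|$ no longer maps $H^s$ into itself; cf. [5]. The convergence theory for obstacle sets accordingly concentrates on spaces of order at most one. See [11] for a capacitary characterization in the unilateral case, [2] for fractional orders, and [14, 17] for density results and finite elements. Limits of biharmonic problems with varying obstacles are studied in [12], and error analyses for plates between two obstacles, such as [6], assume strict separation. We know of no earlier Mosco convergence theorem for such discretizations that covers general touching bounds when $s\ge3/2$.

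Our main result is Theorem 12. Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, let $\varphi\in H^s$ be a compactly supported stable refinable generator, and let $\xi_0,\xi_1\in H^s(\mathbb R^n)$ satisfy $\xi_0\le\xi_1$ in $\Omega$. Then $C_j\to C$ in the sense of Mosco in each of the following cases:

- **(a)** $n=1$, with $s\ge0$ arbitrary;
- **(b)** $0\le s\le2$;
- **(c)** $0\le s\le3$, and either $\partial\Omega$ is of class $C^1$ or $\xi_0\le\xi_1$ a.e. in a neighborhood of $\overline\Omega$;
- **(d)** $\operatorname{ess\,inf}_\Omega(\xi_1-\xi_0)>0$, with $s\ge0$ arbitrary.

The generator may change sign, and the coefficients of the bounds may be replaced by any approximation that converges in $H^s$. Theorem 16 shows that the orders in (b) and (c) are sharp for B-splines in every dimension $n\ge2$.

The proof rests on a density theorem. In cases (a)–(d), the functions $\xi_0+\theta(\xi_1-\xi_0)$, with $\theta$ smooth and $0\le\theta\le1$, are dense in $C$. Such functions have obvious discrete counterparts. If density fails, we find a set on which the Taylor polynomial of $\xi_1-\xi_0$ does not divide that of $v-\xi_0$, and which carries a measure of finite energy. The inequalities in (1.1) force this set to have codimension two, which is too small in the stated ranges.

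Several ideas in this argument are classical. Testing approximability on Taylor polynomials goes back to Whitney's theorem on ideals [21]; see Khanin [15] for Sobolev algebras. Dyadic energies of measures and smooth truncations of sums are tools from nonlinear potential theory and from the spectral synthesis theorems of Hedberg, Wolff and Netrusov [1, 13]. The passage from $L^2$-Taylor expansions to $C^\kappa$ functions is due to Calderón and Zygmund [7]. We prove the forms that we need.

Section 2 collects facts on single-scale expansions and defines the discrete sets. Section 3 proves the density theorem and Section 4 the main result. Section 5 contains an application and the counterexamples.

## 2 Notation and Preliminary Results

Throughout, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $s\ge0$ and $r:=\lfloor s\rfloor$. The space $H^s(\Omega)$ consists of the restrictions of real functions in $H^s:=H^s(\mathbb R^n)$, with the quotient norm. We write $\Pi_N$ for the polynomials of degree at most $N$, and we set

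$$\mathcal M:=\{\theta\in C_c^\infty(\mathbb R^n)\mid 0\le\theta\le1\}.$$

The constants in $\lesssim$ and $\eqsim$ do not depend on scales or on dyadic cubes.

### 2.1 Single-Scale Expansions

We fix a compactly supported generator $\varphi\in H^s$ with $\int\varphi=1$. We assume that it satisfies a two-scale relation $\varphi=\sum_k\alpha_k\varphi(2\cdot-k)$ with finite mask, and that its translates are stable:

$$\sum_{\nu\in\mathbb Z^n}|\widehat\varphi(\omega+2\pi\nu)|^2\gtrsim1.\tag{2.1}$$

Tensor products of B-splines or of Daubechies scaling functions are examples, provided they lie in $H^s$.

For $j\ge0$ put $h:=2^{-j}$ and $\varphi_{j,k}:=\varphi(2^j\cdot-k)$. For $c\in\ell^2(\mathbb Z^n)$ let

$$S_jc:=\sum_kc_k\varphi_{j,k},\qquad \widehat c(\zeta):=h^n\sum_kc_ke^{-ihk\cdot\zeta},\qquad \mathbb T_j:=[-\pi/h,\pi/h)^n,$$

so that $\widehat{S_jc}(\zeta)=\widehat c(\zeta)\widehat\varphi(h\zeta)$. Let $\widetilde\varphi\in L^2$ be compactly supported with $\int\widetilde\varphi=1$, for instance a dual generator from [9]. Put $\widetilde\varphi_{j,k}:=2^{jn}\widetilde\varphi(2^j\cdot-k)$ and

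$$L_jf:=\sum_kf(hk)\varphi_{j,k},\qquad P_jf:=\sum_k\langle f,\widetilde\varphi_{j,k}\rangle\varphi_{j,k}.$$

The first lemma belongs to standard Strang–Fix theory [8, 19]. We include its proof for completeness.

**Lemma 1.** We have

$$\|S_jc\|_{H^s}^2\eqsim\int_{\mathbb T_j}(1+|\zeta|)^{2s}|\widehat c(\zeta)|^2\,d\zeta.\tag{2.2}$$

Moreover, $L_jf\to f$ in $H^s$ for every Schwartz function $f$, and $P_jf\to f$ in $H^s$ for every $f\in H^s$.

*Proof.* Iterating the two-scale relation gives

$$\widehat\varphi(2^{l+1}\pi\nu+\omega)\,\widehat\varphi(2^{-l}\omega)=\widehat\varphi(\omega)\,\widehat\varphi(2\pi\nu+2^{-l}\omega).$$

Let $\nu\ne0$, and let $B$ be a ball about $0$ on which $|\widehat\varphi|\ge1/2$. Since $\varphi\in H^s$, the identity yields $\|\widehat\varphi(2\pi\nu+2^{-l}\cdot)\|_{L^2(B)}=o(2^{-ls})$ as $l\to\infty$. Hence all derivatives of $\widehat\varphi$ of order at most $r$ vanish at $2\pi\nu$.

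Apply Taylor's formula and the Sobolev embedding on each cell $2\pi\nu+[-\pi,\pi]^n$. As $x^\alpha\varphi\in H^s$ for all $\alpha$, we obtain

$$\sum_{\nu\ne0}|\nu|^{2s}|\widehat\varphi(\omega+2\pi\nu)|^2\lesssim|\omega|^{2r+2},\qquad\omega\in[-\pi,\pi]^n.\tag{2.3}$$

Periodizing the integral that defines $\|S_jc\|_{H^s}^2$, we get the upper bound in (2.2) from (2.3) and the lower bound from (2.1).

Now let $f$ be a Schwartz function and let $c$ be the coefficient sequence of $L_jf$ or $P_jf$. Poisson's formula gives

$$\widehat c(\zeta)=\sum_\nu\widehat f(\zeta+2\pi\nu/h)\,\varrho(h\zeta+2\pi\nu),\tag{2.4}$$

where $\varrho=1$ or $\varrho=\overline{\widehat{\widetilde\varphi}}$, respectively. Thus $\int_{\mathbb T_j}(1+|\zeta|)^{2r+2}|\widehat c-\widehat f|^2\to0$. By (2.3), the frequencies outside $\mathbb T_j$ contribute $O(h^{2r+2-2s})$ to $\|S_jc\|^2_{H^s}$. It follows that $S_jc\to f$ in $H^s$.

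For $P_j$, the sum $\sum_\nu|\varrho(\omega+2\pi\nu)|^2$ is a trigonometric polynomial and hence bounded. By (2.2), (2.4) and the Cauchy–Schwarz inequality, the $P_j$ are uniformly bounded on $H^s$. Density completes the proof. □

The next lemma is a form of the discrete commutator property; cf. [3].

**Lemma 2.** Let $S_jc_j\to v$ in $H^s$ and $\theta\in C_c^\infty(\mathbb R^n)$. Then $\sum_k\theta(2^{-j}k)c_{j,k}\varphi_{j,k}\to\theta v$ in $H^s$.

*Proof.* Define $M_jS_jc:=\sum_k\theta(hk)c_k\varphi_{j,k}$. This operator replaces $\widehat c$ by $(2\pi)^{-n}\widehat\theta*\widehat c$. The periodic weight $w(\zeta):=1+\operatorname{dist}(\zeta,2\pi h^{-1}\mathbb Z^n)$ satisfies $w(\zeta+\eta)\le(1+|\eta|)w(\zeta)$. By (2.2) and Minkowski's inequality, the $M_j$ are uniformly bounded in the $H^s$ norm.

For a Schwartz function $f$ we have $M_jL_jf=L_j(\theta f)$. Therefore

$$\|M_jS_jc_j-\theta v\|_{H^s}\lesssim\|S_jc_j-L_jf\|_{H^s}+\|L_j(\theta f)-\theta f\|_{H^s}+\|f-v\|_{H^s}.$$

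By Lemma 1, the upper limit of the right-hand side is $2\|f-v\|_{H^s}$, which can be made arbitrarily small. □

### 2.2 Set-Convergence and the Discrete Constraints

**Definition 3** (Mosco [18]). Nonempty closed convex sets $C_j$ in a Hilbert space converge to $C$ in the sense of Mosco if two conditions hold. Every $v\in C$ is the strong limit of some sequence $v_j\in C_j$, and every weak limit of a subsequence of elements $v_j\in C_j$ lies in $C$.

Fix $\xi_0,\xi_1\in H^s(\mathbb R^n)$ with $\xi_0\le\xi_1$ a.e. in $\Omega$, and define $C$ by (1.1). Let $\Lambda_j$ be the finite set of those $k$ for which $\varphi_{j,k}|_\Omega\neq0$.

**Definition 4.** Sequences $a_j,b_j\in\ell^2(\mathbb Z^n)$ are *consistent discrete bounds* if $S_ja_j\to\xi_0$ and $S_jb_j\to\xi_1$ in $H^s(\mathbb R^n)$. For such bounds we set

$$C_j:=\Big\{\sum_{k\in\Lambda_j}c_k\varphi_{j,k}\big|_\Omega\ \Big|\ \min\{a_{j,k},b_{j,k}\}\le c_k\le\max\{a_{j,k},b_{j,k}\},\ k\in\Lambda_j\Big\}.$$

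Each $C_j$ is nonempty, compact and convex. By Lemma 1, the choice made in (1.2),

$$a_{j,k}=\langle\xi_0,\widetilde\varphi_{j,k}\rangle,\qquad b_{j,k}=\langle\xi_1,\widetilde\varphi_{j,k}\rangle,\tag{2.5}$$

is consistent.

## 3 Smooth Convex Combinations of the Bounds

In Sections 3.1 and 3.2 we assume $s>0$ and fix arbitrary functions $u,g\in H^s(\mathbb R^n)$. We study

$$\Delta:=\inf_{\theta\in\mathcal M}\|u-\theta g\|_{H^s(\Omega)}.$$

### 3.1 A Multiscale Partition of Unity

Let $\mathcal D_j$ be the set of half-open dyadic cubes of side $2^{-j}$ that meet $\overline\Omega$, and let $\mathcal D:=\bigcup_{j\ge0}\mathcal D_j$. We write $h_Q$ for the side of $Q$ and $\lambda Q$ for its closed concentric dilate. For a cube $E$ we use the averaged norm $\|f\|_E:=|E|^{-1/2}\|f\|_{L^2(E)}$.

For $f\in L^2$, let $f^j$ be the part of $f$ with frequencies $|\zeta|\le2^j$. Put $f_0:=f^0$ and $f_j:=f^j-f^{j-1}$ for $j\geq1$. Then $\|f\|_{H^s}^2\eqsim\sum_j4^{js}\|f_j\|_{L^2}^2$. For $Q\in\mathcal D_j$ define

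$$e_Q:=h_Q^{r+1}+\sum_{f\in\{u,g\}}\Big(\|f-f^j\|_{5Q}+\sum_{r<|\beta|\le2r+1}h_Q^{|\beta|}\|\partial^\beta f^j\|_{5Q}\Big),$$

$$d_Q:=e_Q+\min\{\|u-\theta g\|_{3Q}\mid\theta\in\Pi_r,\ 0\le\theta\le1\text{ on }3Q\}.$$

We denote a minimizing polynomial by $\theta_Q$. The cubes $5Q$ of one level have bounded overlap, and $0<s<r+1$. Hence Plancherel's theorem gives

$$\sum_{Q\in\mathcal D}h_Q^{n-2s}e_Q^2<\infty.\tag{3.1}$$

The Bramble–Hilbert lemma, applied to $f^j$, provides polynomials $p_Q^f\in\Pi_r$ with

$$\|f-p_Q^f\|_{5Q}\lesssim e_Q,\qquad f\in\{u,g\}.\tag{3.2}$$

**Lemma 5.** There is a sequence $\tau_J\to0$ with the following property. Suppose that $t_Q\in[0,1]$ is nonzero for only finitely many $Q\in\mathcal D$, all with $h_Q\le2^{-J}$, and that $\sum_Qt_Q\mathbf 1_{2Q}\ge1$ on $\overline\Omega$. Then

$$\Delta^2\lesssim\sum_Qt_Q^2d_Q^2h_Q^{n-2s}+\tau_J,$$

with a constant independent of $J$ and of $(t_Q)$.

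*Proof.* Let $\chi_Q\in\mathcal M$ be rescaled copies of one function, equal to $1$ on $2Q$ and supported in $3Q$. Fix a smooth nondecreasing function $\Phi$ with $\Phi(0)=0$ and $\Phi=1$ on $[1,\infty)$. List the cubes with $t_Q>0$ in order of nonincreasing size. Let $\Sigma_Q$ be the sum of $t_{Q'}\chi_{Q'}$ over the cubes $Q'$ preceding $Q$, and put

$$\psi_Q:=\Phi(\Sigma_Q+t_Q\chi_Q)-\Phi(\Sigma_Q)=t_Q\chi_Q\int_0^1\Phi'(\Sigma_Q+\lambda t_Q\chi_Q)\,d\lambda.$$

Then $\psi_Q\ge0$ and $\sum_Q\psi_Q\le1$, with equality on $\overline\Omega$. Only cubes at least as large as $Q$ enter $\Sigma_Q$. Summing over their levels gives $|\partial^\alpha\Sigma_Q|\lesssim h_Q^{-|\alpha|}$ for $\alpha\ne0$, and therefore

$$|\partial^\alpha\psi_Q|\lesssim t_Qh_Q^{-|\alpha|}\quad\text{for all }\alpha.\tag{3.3}$$

The function $\theta:=\sum_Q\psi_Q\theta_Q$ belongs to $\mathcal M$. On $\Omega$, the difference $\theta g-u$ equals $R:=\sum_Q\psi_Q(\theta_Qg-u)$, so it suffices to estimate $\|R\|_{H^s}$.

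For $Q\in\mathcal D_j$ put $z_Q:=\theta_Qg^j-u^j$. Then $\|z_Q\|_{3Q}\lesssim d_Q$. Equivalence of norms on $\Pi_r$ gives $|\partial^\alpha\theta_Q|\lesssim h_Q^{-|\alpha|}$ on $3Q$. In a derivative of $z_Q$ of order $2r+1$, at least $r+1$ derivatives fall on $g^j$ or $u^j$. Hence $h_Q^{2r+1}\|\partial^\alpha z_Q\|_{3Q}\lesssim e_Q$ for $|\alpha|=2r+1$. The interpolation inequality on a cube yields

$$h_Q^{|\alpha|}\|\partial^\alpha z_Q\|_{3Q}\lesssim d_Q,\qquad|\alpha|\le r+1.\tag{3.4}$$

We now write $R=\sum_{j\ge J}R_j$, where

$$R_j:=\sum_{Q\in\mathcal D_j}\psi_Qz_Q+\Theta_jg_j-\Psi_ju_j,\qquad\Theta_j:=\sum_{h_Q>2^{-j}}\psi_Q\theta_Q,\qquad\Psi_j:=\sum_{h_Q>2^{-j}}\psi_Q.$$

Both $\Theta_j$ and $\Psi_j$ take values in $[0,1]$. By (3.3), their derivatives of order $|\alpha|\ge1$ are $O(2^{j|\alpha|})$. Together with (3.3) and (3.4), this gives

$$\rho_j^2:=4^{js}\sum_{|\alpha|\le r+1}4^{-j|\alpha|}\|\partial^\alpha R_j\|_{L^2}^2\lesssim\sum_{Q\in\mathcal D_j}t_Q^2d_Q^2h_Q^{n-2s}+4^{js}\big(\|u_j\|_{L^2}^2+\|g_j\|_{L^2}^2\big).$$

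The $i$-th frequency block of $R_j$ satisfies

$$2^{is}\|(R_j)_i\|_{L^2}\lesssim\min\{2^{(i-j)s},2^{(j-i)(r+1-s)}\}\,\rho_j.$$

Young's inequality gives $\|R\|_{H^s}^2\lesssim\sum_{j\ge J}\rho_j^2$. The claim follows with $\tau_J:=\sum_{j\ge J}4^{js}(\|u_j\|_{L^2}^2+\|g_j\|_{L^2}^2)$. □

**Lemma 6.** If $\Delta>0$, there is a Borel probability measure $\mu$ on $\overline\Omega$ such that

$$\sum_{Q\in\mathcal D}\mu(Q)^2h_Q^{2s-n}d_Q^{-2}<\infty.\tag{3.5}$$

*Proof.* Call $\sum_Qt_Q^2d_Q^2h_Q^{n-2s}$ the cost of $(t_Q)$. By Lemma 5 there are $J$ and $c_0>0$ such that every family as in that lemma has cost at least $c_0$.

Choose continuous functions $\chi'_Q$ with $\mathbf 1_Q\le\chi_Q'\le\mathbf 1_{2Q}$. Let $\mathcal K\subset C(\overline\Omega)$ be the convex set of all finite sums $\sum_{h_Q\le2^{-J}}t_Q\chi'_Q$ with $t_Q\ge0$ and cost less than $c_0$. If such a sum exceeded $1$ on all of $\overline\Omega$, the numbers $\min\{t_Q,1\}$ would form a family as in Lemma 5 with cost less than $c_0$. Thus $\mathcal K$ is disjoint from the open convex set $\{f\mid\min_{\overline\Omega}f>1\}$.

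By the Hahn–Banach theorem, a nonzero measure $\mu$ separates these two sets. It is bounded below on the second set, hence positive, and we normalize it to have mass one. Then $\sum_Qt_Q\mu(Q)\le1$ for every finite nonnegative family with $h_Q\le2^{-J}$ and cost less than $c_0$. By $\ell^2$ duality, the part of (3.5) with $h_Q\le2^{-J}$ is at most $1/c_0$. Only finitely many cubes remain. □

### 3.2 Taylor Expansions

For $x\in\overline\Omega$ let $Q_j(x)\in\mathcal D_j$ be the cube containing $x$. We abbreviate $e_j:=e_{Q_j(x)}$ and $d_j:=d_{Q_j(x)}$. The cube $K_j(x):=x+[-2^{1-j},2^{1-j}]^n$ satisfies $3Q_j(x)\subset K_j(x)\subset5Q_j(x)$. Put

$$X:=\Big\{x\in\overline\Omega\ \Big|\ \sum_je_j/d_j<\infty\Big\}.$$

At points of $X$, the numbers $d_j$ can decay only at integer rates. The proof of the precise statement is the usual dominance argument of Perron type for perturbed diagonal recursions.

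**Lemma 7.** Let $x\in X$, let $\theta\in\Pi_r$ satisfy $0<\theta(x)<1$, and put $W_j:=\|u-\theta g\|_{K_j(x)}$. Then $d_j=O(1)$. If $W_j=o(2^{-j\kappa})$ for an integer $\kappa\ge0$, then $d_j=O(2^{-j(\kappa+1)})$.

*Proof.* Constants may depend on $x$ and $\theta$, and $j$ is taken large. Then $0\le\theta\le1$ on $K_j(x)$, so $d_j-e_j\lesssim W_j$. Since $e_j=o(d_j)$, we obtain

$$0<d_j\lesssim W_j,\qquad\sum_je_j/W_j<\infty.$$

By (3.2), the polynomial $p_j:=p^u_{Q_j(x)}-\theta p^g_{Q_j(x)}\in\Pi_{2r}$ satisfies $\|u-\theta g-p_j\|_{K_j(x)}\lesssim e_j$. Write $p_j(x+2^{-j}y)=\sum_\alpha\gamma_{j,\alpha}y^\alpha$ and $A_j:=\sum_\alpha|\gamma_{j,\alpha}|$. Then $A_j\eqsim W_j$.

Comparing $p_j$ and $p_{j+1}$ on $K_{j+1}(x)$ bounds $\sum_\alpha|\gamma_{j+1,\alpha}-2^{-|\alpha|}\gamma_{j,\alpha}|$ by a multiple of $e_j+e_{j+1}$. As $W_{j+1}\lesssim W_j$, this gives

$$\sum_\alpha|\gamma_{j+1,\alpha}-2^{-|\alpha|}\gamma_{j,\alpha}|\le\eta_jA_j,\qquad\sum_j\eta_j<\infty.$$

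In particular $A_{j+1}\le(1+\eta_j)A_j$, which proves $d_j=O(1)$.

For the second assertion, split $A_j=A_j^-+A_j^+$ into the sums over $|\alpha|\le\kappa$ and $|\alpha|>\kappa$. Then

$$A_{j+1}^-\ge2^{-\kappa}A_j^--\eta_jA_j,\qquad A_{j+1}^+\le2^{-\kappa-1}A_j^++\eta_jA_j.$$

Take $j_0$ large, with $4\eta_j\le2^{-\kappa-1}$ for $j\ge j_0$. Suppose that $A_j^-\ge A_j^+$ for some $j\ge j_0$. Then

$$A_{j+1}^-\ge(2^{-\kappa}-2\eta_j)A_j^-\ge(2^{-\kappa-1}+2\eta_j)A_j^-\ge A_{j+1}^+.$$

The inequality therefore persists, and $\liminf2^{j\kappa}A_j^->0$ because $(\eta_j)$ is summable. This contradicts $W_j=o(2^{-j\kappa})$.

Hence $A_j^-<A_j^+$ for all $j\ge j_0$, so that $A_{j+1}^+\le(2^{-\kappa-1}+2\eta_j)A_j^+$. It follows that $d_j\lesssim A_j^+=O(2^{-j(\kappa+1)})$. □

We shall use Whitney's extension theorem [20] in the following form. Let $F$ be compact, and let polynomials $T_x\in\Pi_\kappa$, $x\in F$, satisfy

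$$\partial^\alpha(T_x-T_{x'})(x')=o(|x-x'|^{\kappa-|\alpha|}),\qquad|\alpha|\le\kappa,\tag{3.6}$$

uniformly for $x,x'\in F$ as $|x-x'|\to0$. Then the $T_x$ are the Taylor polynomials of one function in $C^\kappa(\mathbb R^n)$.

**Proposition 8.** Suppose $\Delta>0$. Then there are an integer $0\le\kappa<s$, a nonempty compact set $F\subset\overline\Omega$, and functions $U,G\in C^\kappa(\mathbb R^n)$ with the following properties. Here $q_x(y)$ and $p_x(y)$ denote the Taylor polynomials of order $\kappa$ of $U(x+y)$ and $G(x+y)$ at $y=0$.

1. For every $x\in F$,
$$\|u-q_x(\cdot-x)\|_{K_j(x)}+\|g-p_x(\cdot-x)\|_{K_j(x)}=o(2^{-j\kappa}).$$
2. For no $x\in F$ is there a polynomial $\theta$ with $0<\theta(0)<1$ and $q_x-\theta p_x=O(|y|^{\kappa+1})$.
3. If $n\ge2$ and $s\le\kappa+1$, then $F$ cannot be covered by countably many $C^1$ submanifolds of dimension $n-2$.

*Proof.* Let $\mu$ be the measure from Lemma 6. By (3.1), (3.5) and the Cauchy–Schwarz inequality,

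$$\int\sum_j\frac{e_j}{d_j}\,d\mu=\sum_Q\mu(Q)\frac{e_Q}{d_Q}<\infty.$$

Hence $\mu(X)=1$. Consider the decreasing Borel sets $X_\kappa:=\{x\in X\mid d_j=O(2^{-j\kappa})\}$. Lemma 7 with $\theta=1/2$ gives $X_0=X$. On $X_\kappa$ we have

$$\sum_j2^{j\kappa}e_j<\infty.\tag{3.7}$$

Since $e_j\ge2^{-j(r+1)}$, the set $X_{r+1}$ is empty. We can therefore fix $\kappa\in\{0,\dots,r\}$ with $\mu(X_\kappa\setminus X_{\kappa+1})>0$.

*Expansions on $X_\kappa$.* Let $x\in X_\kappa$ and $f\in\{u,g\}$, and write $p_j:=p^f_{Q_j(x)}$. By (3.2),

$$|\partial^\alpha(p_{j+1}-p_j)(x)|\lesssim2^{j|\alpha|}(e_j+e_{j+1}).$$

For $|\alpha|\le\kappa$, (3.7) shows that $\partial^\alpha p_j(x)$ converges, with error $o(2^{j(|\alpha|-\kappa)})$. For $|\alpha|>\kappa$, it shows that $\partial^\alpha p_j(x)=o(2^{j(|\alpha|-\kappa)})$. Let $T_xf\in\Pi_\kappa$ be the polynomial whose derivatives at $x$ are these limits. Then

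$$\sigma_j(x):=2^{j\kappa}\big(\|u-T_xu\|_{K_j(x)}+\|g-T_xg\|_{K_j(x)}\big)\to0.$$

The functions $\sigma_j$ are Borel. By Egorov's theorem and inner regularity, there is a compact set $F\subset X_\kappa\setminus X_{\kappa+1}$ with $\mu(F)>0$ on which $\sigma_j\to0$ uniformly and $\sup_j2^{j\kappa}d_j$ is bounded.

*Property 1.* Let $x,x'\in F$ with $2^{-j-1}<|x-x'|_\infty\le2^{-j}$. Then $K_{j+1}(x')\subset K_j(x)\cap K_j(x')$, and so

$$\|T_xf-T_{x'}f\|_{K_{j+1}(x')}\lesssim2^{-j\kappa}\big(\sigma_j(x)+\sigma_j(x')\big).$$

This implies (3.6). Whitney's theorem provides $U$ and $G$, and property 1 holds.

*Property 2.* Suppose that such a $\theta$ exists at $x\in F$. We may truncate it to degree $\kappa\le r$. By property 1, $\|u-\theta(\cdot-x)g\|_{K_j(x)}=o(2^{-j\kappa})$. Lemma 7 then gives $x\in X_{\kappa+1}$, contrary to the choice of $F$.

*Property 3.* We have $d_Q\lesssim h_Q^\kappa$ for all cubes that meet $F$. Hence (3.5) implies

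$$\sum_j2^{j(n-2(s-\kappa))}\sum_{Q\in\mathcal D_j}\mu(Q\cap F)^2<\infty.$$

Let $Y\subset F$ be a Borel set with $\mu(Y)>0$ that meets $O(2^{jN})$ cubes of $\mathcal D_j$. By the Cauchy–Schwarz inequality, the inner sum is $\gtrsim2^{-jN}\mu(Y)^2$. Consequently

$$s>\kappa+(n-N)/2.$$

Taking $Y=F$ and $N=n$ gives $\kappa<s$. A $C^1$ submanifold of dimension $n-2$ is a countable union of compact sets, each meeting $O(2^{j(n-2)})$ cubes of level $j$. If $s\le\kappa+1$, each of these sets meets $F$ in a $\mu$-null set. Since $\mu(F)>0$, property 3 follows. □

### 3.3 The Density Theorem

We now bring in the inequality constraints.

**Theorem 9.** Assume one of (a)–(d), and put $g:=\xi_1-\xi_0$. Then $\{(\xi_0+\theta g)|_\Omega\mid\theta\in\mathcal M\}$ is a dense subset of $C$ in $H^s(\Omega)$.

*Proof.* Inclusion in $C$ is clear. Let $v\in C$. If $s=0$, write $v=\xi_0+\theta g$ with $\theta$ measurable, $0\le\theta\le1$, and $\theta=0$ outside $\Omega$. Mollification of $\theta$ and dominated convergence prove the claim.

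Let $s>0$. For $0<\delta<1/2$, let $u\in H^s(\mathbb R^n)$ be an extension of $\delta g+(1-2\delta)(v-\xi_0)$. Then

$$\delta g\le u\le(1-\delta)g\quad\text{a.e. in }\Omega.\tag{3.8}$$

Since $\delta$ is arbitrary, it suffices to show that $\Delta=0$. Suppose that $\Delta>0$, and take $\kappa,F,U,G$ from Proposition 8.

*Step 1: leading terms.* Fix $x\in F$, and write $p:=p_x$ and $q:=q_x$. As $\Omega$ is Lipschitz, there is a nonempty open cone $\Gamma$ such that, for each $y\in\Gamma$, we have $x+\rho y\in\Omega$ for all small $\rho>0$. If $\partial\Omega$ is $C^1$, then $\Gamma$ can be taken to contain an open half-space.

By property 2, $p$ and $q$ are not both zero. Let $i\le\kappa$ be the lowest degree occurring in either of them, and let $p^{(i)},q^{(i)}$ be their homogeneous parts of that degree. By property 1,

$$2^{ji}g(x+2^{-j}\cdot)\to p^{(i)},\qquad2^{ji}u(x+2^{-j}\cdot)\to q^{(i)}\qquad\text{in }L^2([-2,2]^n).$$

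Passing to a subsequence that converges a.e., and using (3.8) and homogeneity, we get

$$0\le\delta p^{(i)}\le q^{(i)}\le(1-\delta)p^{(i)}\quad\text{on }\Gamma.\tag{3.9}$$

In particular $p^{(i)}\ne0$. If a polynomial $\theta$ satisfies $q-\theta p=O(|y|^{\kappa+1})$, then $q^{(i)}=\theta(0)p^{(i)}$, and (3.9) forces $0<\theta(0)<1$. Property 2 therefore takes the stronger form

$$\text{no polynomial }\theta\text{ satisfies }q-\theta p=O(|y|^{\kappa+1}).\tag{3.10}$$

*Step 2: cases (a) and (d).* If $i=0$, or if $n=1$, then $q/p$ extends smoothly to $y=0$, and its Taylor polynomial contradicts (3.10). This settles (a). Under (d), the limit argument of Step 1 in degree zero gives $p(0)\ge\operatorname{ess\,inf}_\Omega g>0$. So $i=0$, and (d) is settled as well.

From now on $n\ge2$, and $i\ge1$ at every point of $F$. Thus

$$U=G=0\ \text{ on }F,\qquad1\le\kappa<s\le3.$$

Under (c) we have, in addition,

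$$\nabla U(x)\text{ and }\nabla G(x)\text{ are linearly dependent for every }x\in F.\tag{3.11}$$

Indeed, both gradients vanish if $i\ge2$. Suppose $i=1$. If $g\ge0$ near $\overline\Omega$, then the nonzero linear form $p^{(1)}$ would be nonnegative on all of $\mathbb R^n$, which is impossible. If $\partial\Omega$ is $C^1$, then $p^{(1)}$ and $q^{(1)}$ are nonnegative on the same half-space, and hence proportional.

*Step 3: $\kappa=1$.* By (3.10) and $p^{(1)}\neq0$, the vectors $\nabla U(x)$ and $\nabla G(x)$ are linearly independent at every $x\in F$. This rules out (c), so (b) holds and $s\le2=\kappa+1$. By the implicit function theorem, the set $F\subset\{U=G=0\}$ is locally contained in a $C^1$ submanifold of dimension $n-2$. This contradicts property 3.

*Step 4: $\kappa=2$.* Here $s>2$, so (c) holds and $s\le3=\kappa+1$. We split $F$ into

$$F':=\{x\in F\mid\nabla G(x)=0\},\qquad F'':=F\setminus F'.$$

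Let $x\in F'$. Then $i=2$, so $\nabla U(x)=0$ and $D^2G(x)\ne0$. By (3.10), $D^2U(x)$ is not a multiple of $D^2G(x)$. Two symmetric matrices that annihilate the same hyperplane are multiples of one matrix of rank one. Hence the $C^1$ map $(\nabla U,\nabla G)$ has rank at least two at $x$. This map vanishes on $F'$, so near $x$ the set $F'$ lies in a $C^1$ submanifold of dimension $n-2$.

Let $x\in F''$. Rotate coordinates so that $\nabla G(x)=(0,\dots,0,\gamma)$ with $\gamma\ne0$. By (3.11), there is $\vartheta\in\mathbb R$ such that $V:=U-\vartheta G$ satisfies $\nabla V(x)=0$.

Suppose that $\partial_a\partial_bV(x)=0$ for all $a,b<n$. Then $q-\vartheta p=y_n\lambda(y)$ for a linear form $\lambda$, and $\theta=\vartheta+\lambda/\gamma$ contradicts (3.10). We may therefore choose $a,b<n$ with $\partial_a\partial_bV(x)\ne0$. The $C^1$ function

$$Z:=\partial_aV\,\partial_nG-\partial_nV\,\partial_aG$$

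vanishes on $F$ by (3.11). Moreover, $\partial_bZ(x)=\gamma\,\partial_a\partial_bV(x)\ne0$, whereas $\partial_bG(x)=0$. Thus $\nabla Z(x)$ and $\nabla G(x)$ are linearly independent. Near $x$, the set $F\subset\{Z=G=0\}$ again lies in a $C^1$ submanifold of dimension $n-2$.

Countably many of these submanifolds cover $F'\cup F''$, which contradicts property 3. Hence $\Delta=0$. □

## 4 Bilateral Constraints in $H^s(\Omega)$

Let $a_j,b_j$ be consistent discrete bounds. We verify the two conditions of Definition 3 in turn. The first lemma needs none of (a)–(d), and no sign condition on $\varphi$.

**Lemma 10.** If $v_j\in C_j$ and $v_j\rightharpoonup v$ in $H^s(\Omega)$ along a subsequence, then $v\in C$.

*Proof.* Write $v_j=(S_jc_j)|_\Omega$ with admissible coefficients, setting $c_{j,k}:=a_{j,k}$ for $k\notin\Lambda_j$. Let $I_jc$ be the step function with value $c_k$ on $h(k+[0,1)^n)$. By (2.2) with $s=0$, we have $\|I_jc\|_{L^2}\eqsim\|S_jc\|_{L^2}$.

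For a Schwartz function $f$, comparison with the samples of $f$ gives

$$\limsup_j\|I_ja_j-f\|_{L^2}\lesssim\limsup_j\|S_ja_j-L_jf\|_{L^2}=\|\xi_0-f\|_{L^2}.$$

Hence $I_ja_j\to\xi_0$ in $L^2$, and likewise $I_jb_j\to\xi_1$. By the definition of $C_j$,

$$\min\{I_ja_j,I_jb_j\}\le I_jc_j\le\max\{I_ja_j,I_jb_j\}.\tag{4.1}$$

The outer terms converge in $L^2(\Omega)$ to $\xi_0$ and $\xi_1$, and $I_jc_j$ is bounded in $L^2(\mathbb R^n)$.

Since $\varphi$ has compact support and integral one, every $\eta\in C_c^\infty(\Omega)$ satisfies

$$|\langle S_jc_j-I_jc_j,\eta\rangle|\le c_\eta\,h\,\|I_jc_j\|_{L^2}\to0.$$

Thus $\langle I_jc_j,\eta\rangle\to\langle v,\eta\rangle$ along the subsequence. Testing (4.1) with $\eta\ge0$ shows that $\xi_0\le v\le\xi_1$. □

**Lemma 11.** Assume one of (a)–(d). For every $v\in C$ there are $v_j\in C_j$ with $v_j\to v$ in $H^s(\Omega)$.

*Proof.* Given $\theta\in\mathcal M$, put

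$$c_{j,k}:=a_{j,k}+\theta(2^{-j}k)(b_{j,k}-a_{j,k}).$$

This number lies between $a_{j,k}$ and $b_{j,k}$, so $(S_jc_j)|_\Omega\in C_j$. By Lemma 2, $S_jc_j\to\xi_0+\theta(\xi_1-\xi_0)$ in $H^s$. Therefore

$$\limsup_j\operatorname{dist}(v,C_j)\le\|v-\xi_0-\theta(\xi_1-\xi_0)\|_{H^s(\Omega)}.$$

By Theorem 9, the infimum of the right-hand side over $\theta\in\mathcal M$ is zero. □

We can now state the main result with all of its hypotheses.

**Theorem 12.** Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, let $s\ge0$, and let $\varphi\in H^s$ be a generator as in Section 2.1. Let $\xi_0,\xi_1\in H^s(\mathbb R^n)$ satisfy $\xi_0\le\xi_1$ a.e. in $\Omega$. Assume one of the following:

- **(a)** $n=1$;
- **(b)** $s\le2$;
- **(c)** $s\le3$, and either $\partial\Omega$ is $C^1$ or $\xi_0\le\xi_1$ a.e. in a neighborhood of $\overline\Omega$;
- **(d)** $\operatorname{ess\,inf}_\Omega(\xi_1-\xi_0)>0$.

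Then, for all consistent discrete bounds, and in particular for (2.5), the sets $C_j$ converge to $C$ in $H^s(\Omega)$ in the sense of Mosco.

*Proof.* Combine Lemmas 10 and 11. □

**Corollary 13.** Under the hypotheses of Theorem 12, the sets $C_j^\circ$ in (1.2) converge to $C$ in the sense of Mosco if and only if they are nonempty for all large $j$. They do so, for every $n$ and $s$, if $\xi_1-\xi_0$ is continuous on $\mathbb R^n$ and positive on $\overline\Omega$.

*Proof.* Use the bounds (2.5). The set $C_j^\circ$ is nonempty exactly when $a_{j,k}\le b_{j,k}$ for all $k\in\Lambda_j$, and then $C_j^\circ=C_j$. This proves the first statement.

In the second situation (d) holds, and

$$b_{j,k}-a_{j,k}-(\xi_1-\xi_0)(2^{-j}k)\to0$$

uniformly in $k\in\Lambda_j$. The points $2^{-j}k$ lie within distance $O(2^{-j})$ of $\Omega$. Hence $b_{j,k}>a_{j,k}$ for all $k\in\Lambda_j$ once $j$ is large. □

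**Remark 14.** On $\Omega=(0,1)$, Theorem 12 contains both main theorems of [10]. For the Haar system, take $s=0$ and extend the bounds by zero. For hat functions, extend the constant bounds by a cutoff.

Boundary-adapted dual functions are covered as well. Let $1/2<s<3/2$, and take any piecewise linear discrete bounds that converge in $H^s(0,1)$. Continue them linearly to zero over $[-1,0]$ and $[1,2]$. This extension is bounded into $H^s(\mathbb R)$, so it produces consistent bounds.

## 5 Applications and Counterexamples

### 5.1 Double Obstacle Problems

Let $\mathcal A$ be a bounded coercive bilinear form on $H^s(\Omega)$ and let $f\in H^s(\Omega)^*$. For a nonempty closed convex set $K$, denote by $u_K\in K$ the solution of

$$\mathcal A(u_K,v-u_K)\ge\langle f,v-u_K\rangle\quad\text{for all }v\in K.$$

Mosco convergence of the sets implies strong convergence of these solutions [18].

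**Corollary 15.** Under the hypotheses of Theorem 12, $u_{C_j}\to u_C$ in $H^s(\Omega)$.

Suppose further that $\xi_0^l\le\xi_1^l$ converge to $\xi_0,\xi_1$ in $H^s(\Omega)$. Then the sets $C^l:=\{v\in H^s(\Omega)\mid\xi_0^l\le v\le\xi_1^l\}$ converge to $C$ in the sense of Mosco, and $u_{C^l}\to u_C$.

*Proof.* The first statement follows from Theorem 12. For the second, weak limits of elements of $C^l$ clearly lie in $C$. For $\theta\in\mathcal M$, the functions $\xi_0^l+\theta(\xi_1^l-\xi_0^l)\in C^l$ converge to $\xi_0+\theta(\xi_1-\xi_0)$. These limits are dense in $C$ by Theorem 9. □

In particular, the corollary applies to coercive fourth-order problems in $H^2(\Omega)$ on polygons and polyhedra, with no condition on the set where the obstacles touch.

### 5.2 Sharpness of the Sobolev Orders

Let $N_m$ be the cardinal B-spline of order $m$, supported in $[0,m]$. We take $\varphi(x)=N_m(x_1)\cdots N_m(x_n)$, which lies in $H^s$ exactly when $s<m-1/2$. Let $\widetilde\varphi$ be any compactly supported biorthogonal dual in $L^2$, and use the bounds (2.5).

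**Theorem 16.** Let $n\ge2$ and $s<m-1/2$. Suppose that either

1. $s>3$ and $\Omega$ is any bounded Lipschitz domain, or
2. $s>2$ and $\Omega=(0,1)^n$.

Then there are smooth bounds, polynomial near $\overline\Omega$, and an element $v\in C$ such that

$$\liminf_j\operatorname{dist}_{H^s(\Omega)}(v,C_j)>0.$$

In case 1 the bounds can be chosen with $\xi_0\le\xi_1$ on all of $\mathbb R^n$.

*Proof.* Put $\kappa:=2$ in case 1 and $\kappa:=1$ in case 2. Then $s>\kappa+1$, which forces $m\ge\kappa+2$. In case 1 we translate by a dyadic vector so that $0\in\Omega$. Take

$$\xi_0=0,\qquad\xi_1=x_1^\kappa+x_2^\kappa,\qquad v=x_1^\kappa,$$

where $\xi_1$ is multiplied by a cutoff in $\mathcal M$ that equals one near $\overline\Omega$. Then $v\in C$.

Marsden's identity gives $t^\kappa=\sum_l\beta(l)N_m(t-l)$, where

$$\beta(l)=l+\frac m2\quad(\kappa=1),\qquad\beta(l)=\Big(l+\frac m2\Big)^2-\frac m{12}\quad(\kappa=2).$$

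By biorthogonality, for large $j$ and $k\in\Lambda_j$,

$$a_{j,k}=0,\qquad b_{j,k}=h^\kappa\big(\beta(k_1)+\beta(k_2)\big).\tag{5.1}$$

Let $I:=\mathbb Z$ in case 1 and $I:=\{l\in\mathbb Z\mid l\ge1-m\}$ in case 2. Since $m\ge\kappa+2$, we have

$$\beta_*:=\min_I\beta<0.$$

Suppose that $v_j\in C_j$ and $v_j\to v$ in $H^s(\Omega)$ along a subsequence.

*Reduction to two variables.* Choose a box $B'\times B''\subset\Omega$. Here $B'\subset\mathbb R^2$ is a square centered at $0$ in case 1, and $B'=(0,1)^2$ in case 2. If $n>2$, integrate $v_j$ over $B''$ against a fixed nonnegative test function of integral one. This yields bivariate splines $\bar v_j$ that converge to $x_1^\kappa$ in $H^s(B')$. As $s>\kappa+1$, they also converge in $C^\kappa(\overline{B'})$.

The coefficients of $\bar v_j$ are convex combinations, over $(k_3,\dots,k_n)$, of those of $v_j$. They therefore still lie between the bounds (5.1).

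*Rescaling.* Put $w_j(y):=h^{-\kappa}\bar v_j(hy)$. For each fixed $k\in I^2$ and large $j$, the coefficient of $N_m(y_1-k_1)N_m(y_2-k_2)$ in $w_j$ lies between $0$ and $\beta(k_1)+\beta(k_2)$. Along a diagonal subsequence all these coefficients converge. The limits are the coefficients of a spline $w$ on $\mathbb R^2$ or $(0,\infty)^2$, respectively.

Since $D^\kappa w_j(y)=(D^\kappa\bar v_j)(hy)$, the difference $w-y_1^\kappa$ is a polynomial of degree less than $\kappa$. B-splines are locally linearly independent. Hence the coefficients of $w$ are $\beta(k_1)+A(k)$, where $A$ is a polynomial of degree less than $\kappa$. The constraints now read

$$-\beta(k_1)\le A(k)\le\beta(k_2)\qquad\text{for all }k\in I^2\text{ with }\beta(k_1)+\beta(k_2)\ge0.$$

If $\kappa=1$, then $A$ is constant. If $\kappa=2$, let $k_2\to\pm\infty$ in the left inequality and $k_1\to\pm\infty$ in the right one. This shows that the affine function $A$ is constant in this case too. Finally, take one index to minimize $\beta$ and the other large. We obtain $-\beta_*\le A\le\beta_*$, contradicting $\beta_*<0$. □

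**Remark 17.** In these examples, the best approximations of $v$ from $C_j$ do not converge to $v$. So the first assertion of Corollary 15 also fails.

The bounds of case 1 show, in addition, why the sets (1.2) had to be modified. For $m\ge4$, (5.1) gives $b_{j,k}<a_{j,k}$ for some $k\in\Lambda_j$ at every large scale. Thus $C_j^\circ$ is empty for all large $j$, although $C_j\to C$ for $s\le3$.

## 6 Conclusion

For bounds in $H^s$ that may touch, single-scale box constraints converge in the sense of Mosco for every order in one dimension. In higher dimensions they converge up to order three on $C^1$ domains and up to order two on Lipschitz domains, and B-splines attain both limits. Uniformly separated bounds require no restriction on the order.

The proof is qualitative and gives no rate of convergence. We have not treated essential boundary conditions or bounds outside $H^s$. The counterexamples concern the discrete bounds (2.5), and they do not exclude convergence at higher orders for differently constructed schemes.
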